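# Quickest Detection of Hidden Persistent Threats: A Semidefinite Programming Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—An advanced persistent threat (APT) hides its position, chooses how long to lie dormant, and reacts to the defense. We ask how much damage it can cause before an alarm, given a mean time to false alarm $\gamma$ and an analysis budget $b$. In our finite game, the APT has $n$ hidden states, sees all past observations, and can wait silently and safely in every state. Benign observations are memoryless, and damage is measured from the worst history and hidden state. For every stationary trapping policy, we prove that one explicit semidefinite program determines the damage under the best alarm rule to within a factor $O(n^5)$. The factor is independent of $\gamma$ and of all other data of the game, and a detector with $n+1$ real registers and a clock attains it. When the stationary policy is optimized, the damage is either zero or of order $\gamma^\alpha$ with $\alpha$ rational, and every rational $\alpha\in[0,1]$ occurs. When traps only observe, adaptive trapping gains at most a factor $O(n^5)$. If, in addition, all information comes from paid analyses, no outcome is conclusive, and the attack graph is strongly connected, the damage has order $\min\{\gamma,(\gamma/b)^{1-2^{-k}}\}$ for an explicit index $k\in\{1,\dots,n,\infty\}$.**

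***Index Terms*—Quickest detection, Stackelberg games, Partial observation, Semidefinite programming, Dynamic Information Flow Tracking, Advanced Persistent Threats**

## I. Introduction

An APT works through a system in stages and can spread its operations over a long time. Dynamic Information Flow Tracking (DIFT) counters it by tagging suspicious flows and analyzing them at selected locations, called traps. Each analysis consumes resources and may give the wrong answer. A designer therefore needs to know how much damage a given amount of analysis can prevent.

Sahabandu, Allen, Moothedath, Bushnell, Lee and Poovendran [1] posed this trade-off between resources and speed of detection as a zero-sum Stackelberg semi-Markov game. In their game the defender acts on the position and stage of the tagged flow, the sojourn times are given, and there are no false alarms. The statistical part of the problem is left open. In practice the defender does not know where the attacker is, or whether there is one, and the attacker sets its own pace.

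We study that problem. It is a game with hidden state, a class in which even one-player problems are often undecidable [2]. Our main observation is that *the attacker's ability to wait makes the game tractable*. For each hidden state, consider the damage that an attacker in that state could still cause. Since the attacker may wait, these $n$ numbers form a bounded supermartingale in benign operation, so they can move only slowly. We use this to compress an arbitrary detector, with arbitrary memory, into $2n$ one-step inequalities coupled by one positive semidefinite matrix.

All results concern finite games with known parameters, memoryless benign observations, and an APT that sees past observations and can wait silently and safely. Damage is taken from the worst history and hidden state. Our contributions are as follows.

- For every stationary trapping policy, we characterize the optimal damage within a factor $O(n^5)$ by a semidefinite program (SDP), and we give a matching detector (Theorem VI.2). The bound holds at every $\gamma\ge1$. Traps may evict or redirect an operating attacker, and error rates may be arbitrarily small or zero. No recurrence assumption is needed.
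- For traps that only observe, we show that stationary trapping is optimal among all adaptive policies within a factor $O(n^5)$ (Theorem VI.2).
- We find all growth exponents of the stationary Stackelberg value in $\gamma$. They are exactly the rationals in $[0,1]$ (Theorem VII.1).
- For traps that only observe, under the cost, support and connectivity conditions of Assumption VII.2, we determine the joint dependence on $\gamma$ and $b$ up to constants (Theorem VII.3). The square-root law of covert attacks is the first level of the resulting hierarchy.

Section II reviews related work and Section III gives preliminaries. Sections IV and V define the game and its solution concept. Section VI presents the SDP and the detector. Section VII derives the growth laws, and Section VIII concludes.

## II. Related Work

The game in [1] belongs to a series of DIFT games that includes stochastic and average-reward versions [3], [4]. These papers compute or learn equilibrium policies. They do not bound the damage attainable under a false-alarm constraint. We use the attack model of [1], but none of its theorems.

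Our criterion follows Lorden [5], whose problem with known distributions was solved exactly by Moustakides [6]. For a fixed post-change law, a pre-change sampling budget does not affect the first-order delay [7]. Covert adversaries behave differently. The square-root law of [8] was carried to sequential detection in [9], and Ramtin, Nain and Towsley obtained damage of order $\sqrt\gamma$ for a covert Brownian drift [10]. Other powers appear in [11] through the choice of damage function. Covert control of Markov decision processes (MDPs) whose states the detector observes is studied in [12], and a square-root law for it is proved in [13]. Covert planning against an imperfect observer is considered in [14]. We know of no earlier characterization for attackers with hidden state that is uniform in the model parameters.

Values of fully observed stochastic games can now be approximated in polynomial time [15]. Hidden states remain a serious obstacle. For example, it is undecidable whether a labelled MDP can reproduce the output law of a given Markov chain [16].

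Our proofs borrow several ideas. Describing a policy by promised continuation values is the method of Abreu, Pearce and Stacchetti [17]. Lemma VI.4 is the existence of the Cauchy estimator of location and scatter, studied by Kent and Tyler [18] and related to Forster's transform [19]. Semialgebraic asymptotics entered stochastic games with Bewley and Kohlberg [20]. The repeated square roots in Theorem VII.3 parallel Sturm's error bounds for linear matrix inequalities [21].

## III. Preliminaries

### A. Adversary and defender models

An information flow graph has the processes and objects of a system as nodes and the feasible flows as edges. As in [1], the state of an APT records its node and its attack stage. It may also record other finite information, such as whether its flow is tagged. The defender chooses which traps to arm. Separately, it decides when to raise a system-wide *alarm*, which ends the game.

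### B. Notation

We write $|\cdot|$ for the Euclidean norm, $e_s$ for the standard basis vectors, $\mathbf 1$ for the all-ones vector, and $H^+$ for the pseudoinverse. For a symmetric $n\times n$ matrix $H\succeq0$, define the matrix Huber function

$$\psi_H(z)=\max_{|p|\le1}\Big\{\langle p,z\rangle-\tfrac12p^\top Hp\Big\}.\tag{1}$$

It is nonnegative and jointly convex in $(H,z)$. By convex duality, $\psi_H(z)$ is the minimum of $\frac12z'^\top H^+z'+|z-z'|$ over $z'$ in the range of $H$. Its epigraph therefore has a semidefinite representation, by a Schur complement.

In one dimension, $\psi_h(z)$ equals $z^2/(2h)$ if $|z|<h$, and $|z|-h/2$ otherwise. Let $h_i$ be the eigenvalues of $H$, and let $z_i$ be the coordinates of $z$ in an orthonormal eigenbasis. Then

$$\psi_H(z)\le\sum_i\psi_{h_i}(z_i)\le\sqrt n\,\psi_H(z).\tag{2}$$

Indeed, the middle term is the maximum in (1) over the cube $|p_i|\le1$. This cube contains the unit ball, and $p/\sqrt n$ lies in the ball whenever $p$ lies in the cube. Coordinates in the standard basis are written $z(s)$.

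## IV. Problem Formulation

### A. State space and action space

The APT has a set $\mathcal S$ of $n$ states and a finite action set $\mathcal A_A$. Action $a$ is available in state $o(a)$. The defender has a finite action set $\mathcal A_D$, and action $d$ costs $c(d)\ge0$. In each slot $t=1,2,\dots$ the players act simultaneously, and the defender receives an outcome $y$ from a finite set. We call $\omega=(d,y)$ the *observation*.

### B. Transitions, damage, and sojourn time

Without an attacker, the outcome has law $q(y|d)$, independently of the past. We write $\mathbb P_0$ and $\mathbb E_0$ for this benign regime. Under attack action $a$, the outcome and next state have joint law $P(y,s'|d,a)$, and the damage is $g(d,a)\ge0$.

**Assumption IV.1 (Persistence).** *Every state $s$ has a waiting action $a$, with $g(d,a)=0$ and $P(y,s'|d,a)=q(y|d)\,1\{s'=s\}$ for all $d$.*

This assumption is in force throughout. It lets the attacker choose its sojourn times, and it reflects that DIFT acts on flows, which a dormant attacker does not generate.

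For the system of [1], the states are the node–stage pairs together with an outside state $s_0$. The attacker traverses an edge, abandons the attack, or waits. The action $d$ is a set of armed nodes, and $y$ lists those that report an alert, which benign flows may also cause. An operation through an armed node is caught unless a false negative occurs, and a caught attacker returns to $s_0$.

We call a game *passive* if neither $g(d,a)$ nor $\sum_yP(y,s'|d,a)$ depends on $d$. In a passive game traps only observe.

### C. Policies and information structure

A defender policy $\sigma$ assigns to each history $\xi$ of observations a probability of raising the alarm and a distribution $x$ for the next action. The alarm is raised at the end of slot $T\ge1$. The policy has *stationary trapping* if $x$ is the same after every history. Its alarm rule may still use the whole history.

The attacker knows $\sigma$, all past observations, and its own state. It does not see the defender's action in the current slot. For a distribution $x$, put

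$$q_x(d,y)=x_d\,q(y|d),\qquad g_x(a)=\sum_dx_d\,g(d,a),$$

and let $B_x$ be the matrix with columns $B_xa=\sum_{d,y}x_dP(y,\cdot|d,a)-e_{o(a)}$.

## V. Solution Concept

### A. Worst-case damage

A waiting attacker cannot be detected, so delay must be measured by what the attacker does. Call a history *live* if $\sigma$ can pass through it without an alarm. For a live history $\xi$, let $V(\xi,s)$ be the supremum, over attack strategies starting in $s$ after $\xi$, of the expected damage up to and including slot $T$. Define

$$U(\sigma)=\sup_{\xi\text{ live},\ s\in\mathcal S}V(\xi,s).$$

If every operation other than waiting has damage one, this is Lorden's delay counted in attacker operations.

### B. Stackelberg values

Fix $\gamma\ge1$ and $b\ge\min_dc(d)$. A policy is *admissible* if

$$\gamma\le\mathbb E_0T<\infty,\qquad \mathbb E_0\sum_{t\le T}c(d_t)\le b\,\mathbb E_0T.$$

Let $U^{\rm ad}(\gamma,b)$ be the infimum of $U$ over admissible policies. Let $U_x(\gamma)$ be the infimum over policies with stationary trapping $x$ and $\gamma\le\mathbb E_0T<\infty$. The *stationary Stackelberg value* is

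$$U^{\rm st}(\gamma,b)=\inf\{U_x(\gamma):\langle c,x\rangle\le b\}.$$

By Wald's identity, $U^{\rm ad}\le U^{\rm st}$. Raising the alarm at slot $\lceil\gamma\rceil$ shows that both are at most $2\gamma\max g$.

## VI. An Algorithm for Near-Optimal Detection

We first describe one slot of a detector. The number $v(s)$ is the damage conceded to an attacker in state $s$, and $\Delta(\omega)$ is the revision of $v$ after observing $\omega$.

**Definition VI.1.** *A* plan *for $x$ is a pair $(v,\Delta)$, with $v$ and each $\Delta(\omega)$ in $\mathbb R^{\mathcal S}$, such that for every $a\in\mathcal A_A$,*

$$g_x(a)+\langle v,B_xa\rangle+\sum_{d,y}x_d\,\big\langle P(y,\cdot|d,a),\Delta(d,y)\big\rangle\le0.\tag{3}$$

*Its* drift *is $\delta=-\sum_\omega q_x(\omega)\Delta(\omega)$. Its* price *under $H$ is*

$$\|\delta\|_1+\sum_\omega q_x(\omega)\,\psi_H(\Delta(\omega)).$$

Inequality (3) says that the current damage plus the expected next concession is at most $v(o(a))$. The waiting actions give $\delta\ge0$. Adding a multiple of $\mathbf 1$ to $v$ preserves (3).

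Let $D_x(\gamma)$ be the value of the following SDP in the variables $D\in\mathbb R$, $m\in\mathbb R^{\mathcal S}$, $H\succeq0$ and $\Delta_\eta$:

$$\begin{aligned}
&\text{minimize }D\text{ such that, for all }\eta\in\{\pm e_s:s\in\mathcal S\},\\
&\quad(m+H\eta,\Delta_\eta)\text{ is a plan for }x\text{ with price at most }D/\gamma\text{ under }H,\\
&\quad m+H\eta\text{ and all }m+H\eta+\Delta_\eta(\omega)\text{ lie in }[0,D]^{\mathcal S}.
\end{aligned}\tag{4}$$

Its dimension is polynomial in the size of the game and independent of $\gamma$. Every feasible point gives a detector.

---

**Algorithm VI.1** Detector from a feasible point of (4)

**Input:** $x$, $\gamma$, and $(D,m,H,(\Delta_\eta))$.

**Initialization:** Let $\mathcal K=\{v:|(v-m)_i|\le h_i/n\text{ for all }i\}$, in an eigenbasis of $H$. Set $v\leftarrow m$, $W\leftarrow0$, $A\leftarrow12n^{3/2}D$, $N\leftarrow\lceil2\gamma\rceil$.

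**For** $t=1,\dots,N$:

1. Write $v=\sum_\eta\lambda_\eta(m+H\eta)$ as a convex combination.
2. Draw $d$ from $x$, observe $y$, and set $v'\leftarrow v+\sum_\eta\lambda_\eta\Delta_\eta(d,y)$.
3. Let $v$ be the Euclidean projection of $v'$ onto $\mathcal K$, and set $W\leftarrow W+|v'-v|$.
4. If $W>A$ or $t=N$, raise the alarm and stop.

---

Step 1 is possible because $v\in\mathcal K$ implies $|H^+(v-m)|\le n^{-1/2}$, and hence $\|H^+(v-m)\|_1\le1$.

**Theorem VI.2.** *Consider any finite game satisfying Assumption IV.1, and let $\gamma\ge1$.*

1) *For every distribution $x$,*

$$\frac{D_x(\gamma)}{420\,n^{7/2}}\le U_x(\gamma)\le13\,n^{3/2}D_x(\gamma).$$

*On any feasible point of (4), Algorithm VI.1 has $\mathbb E_0T\ge\gamma$ and $U\le13n^{3/2}D$.*

2) *If the game is passive, then*

$$U^{\rm ad}(\gamma,b)\ge\frac{\inf\{D_x(\gamma):\langle c,x\rangle\le b\}}{420\,n^{7/2}},$$

*and consequently $U^{\rm st}(\gamma,b)\le5460\,n^5\,U^{\rm ad}(\gamma,b)$.*

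The lower bounds use two lemmas, proved in the Appendix. The first says that in a typical benign slot, any detector follows a plan that barely increases any convex Lipschitz function.

**Lemma VI.3.** *Let $\sigma$ be admissible with $U(\sigma)<D_0$, and put $\varepsilon_0=D_0/\gamma$. There is a random triple $(x,v,\Delta)$ with the following properties.*

1) *The distribution $x$ is one that $\sigma$ uses, $\mathbb E\langle c,x\rangle\le b$, and $(v,\Delta)$ is a plan for $x$.*
2) *The vectors $v$ and $v+\Delta(\omega)$ lie in $[0,2D_0]^{\mathcal S}$, and $v$ has a bounded density.*
3) *Given the triple, draw $\omega$ from $q_x$. Every convex $L$-Lipschitz function $F$ satisfies*

$$\mathbb E\big[F(v+\Delta(\omega))-F(v)\big]\le2\sqrt n\,L\,\varepsilon_0.\tag{5}$$

The second lemma supplies the matrix $H$. Its weights discount distant values of $v$, which keeps our bounds free of logarithms in $\gamma$.

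**Lemma VI.4.** *Let $v$ be a bounded random vector in $\mathbb R^n$ with a bounded density. There are a symmetric $G\succ0$ and a point $v^\circ$ such that $\theta=G(v-v^\circ)$ and $w=1/(1+|\theta|^2)$ satisfy*

$$\mathbb E[w\theta]=0,\qquad\mathbb E[w\theta\theta^\top]=\frac I{n+1},\qquad\mathbb Ew=\frac1{n+1}.\tag{6}$$

*Proof of Theorem VI.2:* Steps 1 and 2 analyze the algorithm. Steps 3 to 5 prove both lower bounds.

*Step 1: damage.* Let $v_t$ and $W_t$ be the registers after slot $t$. By convexity, the pair $(v_{t-1},\Delta)$ with $\Delta=\sum_\eta\lambda_\eta\Delta_\eta$ is a plan of price at most $D/\gamma$. Both $v_{t-1}$ and $v_{t-1}+\Delta(\omega)$ lie in $[0,D]^{\mathcal S}$.

Let $s_t$ be the attacker's state after slot $t$. Put $\Phi_t=v_t(s_t)+A-W_t$ for $t<T$, and $\Phi_T=0$. Then $0\le\Phi_t\le D+A$, and for $t\le T$,

$$\Phi_t\le\big(v_{t-1}+\Delta(\omega_t)\big)(s_t)+A-W_{t-1}.$$

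For $t<T$ this holds because the projection changes each entry by at most $W_t-W_{t-1}$. For $t=T$ the right side is nonnegative. By (3), accumulated damage plus $\Phi_t$ is a supermartingale under every attack, from every live history and state. Hence $U\le D+A\le13n^{3/2}D$.

*Step 2: false alarms.* Run the recursion for $N$ benign slots, ignoring alarms. Fix an eigendirection $i$ with $r=h_i/n>0$. Let $z$ and $z'$ be the coordinate $(v-m)_i$ before and after a slot. Let $\chi_i=|z+\Delta_i-z'|$ be the amount removed by the projection.

The function $\psi_r$ has slope $\pm1$ outside $[-r,r]$. Its derivative is bounded by $1$ and is $1/r$-Lipschitz. Therefore

$$\begin{aligned}
\psi_r(z')+\chi_i=\psi_r(z+\Delta_i)&\le\psi_r(z)+\psi_r'(z)\Delta_i+\int_0^{|\Delta_i|}\min\{u/r,2\}\,du\\
&\le\psi_r(z)+\psi_r'(z)\Delta_i+2n\,\psi_{h_i}(\Delta_i).
\end{aligned}$$

If $h_i=0$, then simply $\chi_i=|\Delta_i|=\psi_0(\Delta_i)$.

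The conditional mean of $\psi_r'(z)\Delta_i$ is at most $|\delta_i|$, and $\sum_i|\delta_i|\le\sqrt n\|\delta\|_1$. Sum over directions and slots, starting from $z=0$, and apply (2). This gives

$$\mathbb E_0W_N\le2n^{3/2}ND/\gamma\le6n^{3/2}D.$$

So $\mathbb P_0(W_N>A)\le1/2$. Since $W_t$ is nondecreasing, $\mathbb E_0T\ge N/2\ge\gamma$.

*Step 3: weights.* Let $\sigma$ be admissible with $U(\sigma)<D_0$. Suppose that $\sigma$ has stationary trapping, in which case we take $b=\langle c,x\rangle$, or that the game is passive. Take the triple of Lemma VI.3. In either case, $g_x$ and $B_x$ are not random. Applying (5) to $F=-\langle\mathbf 1,\cdot\rangle$ and using $\delta\ge0$ gives

$$\mathbb E\|\delta\|_1\le2n\varepsilon_0.\tag{7}$$

Apply Lemma VI.4 to $v$, and let $\tau=\mathbb E\sqrt w\ge1/(n+1)$. For $\eta\in\{\pm e_s\}$, define

$$\rho_\eta=\frac{\sqrt w+w\langle\theta,\eta\rangle}{\tau}.$$

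Since $w|\theta|\le\sqrt w$, we have $0\le\rho_\eta\le2\sqrt w/\tau\le2(n+1)$. By (6),

$$\mathbb E\rho_\eta=1,\qquad\mathbb E[\rho_\eta v]=m+H\eta,\qquad\text{where }m=\frac{\mathbb E[\sqrt w\,v]}\tau,\quad H=\frac{G^{-1}}{(n+1)\tau}.$$

*Step 4: averaged plans.* Let $\bar x=\mathbb Ex$, so that $\langle c,\bar x\rangle\le b$. Define

$$\Delta_\eta(d,y)=\mathbb E[\rho_\eta\,x_d\,\Delta(d,y)]/\bar x_d,$$

with $\Delta_\eta(d,y)=0$ if $\bar x_d=0$. Multiply (3) by $\rho_\eta$ and take expectations. This shows that $(m+H\eta,\Delta_\eta)$ is a plan for $\bar x$. Its drift is $\mathbb E[\rho_\eta\delta]$, whose $\ell_1$ norm is at most $8n^2\varepsilon_0$ by (7).

Also $m+H\eta\in[0,2D_0]^{\mathcal S}$ and $\|\Delta_\eta(\omega)\|_\infty\le8nD_0$. After we add $8nD_0\mathbf 1$ to $m$, all the vectors in (4) lie in $[0,18nD_0]^{\mathcal S}$.

*Step 5: price.* Work in an eigenbasis of $H$. Let $r_i=(n+1)\tau h_i$ be the eigenvalues of $G^{-1}$, so that $\theta_i=(v-v^\circ)_i/r_i$. Write $\Delta_i=\Delta(\omega)_i$ and $z_i=\sqrt w\,|\Delta_i|/r_i$. By (2), Jensen's inequality, and $\psi_h(z)\le\min\{z^2/(2h),|z|\}$,

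$$\sum_\omega q_{\bar x}(\omega)\psi_H(\Delta_\eta(\omega))\le\sum_i\mathbb E\,\psi_{h_i}(\rho_\eta\Delta_i)\le2(n+1)^2\sum_i\mathbb E\big[r_i\min\{z_i^2,z_i\}\big].\tag{8}$$

Let $\varphi$ be a primitive of $\arctan$, and put

$$\beta(\vartheta,u)=\varphi(\vartheta+u)-\varphi(\vartheta)-\varphi'(\vartheta)u.$$

With $Q=\sqrt{1+\vartheta^2}$, we have $\varphi''\ge1/(4Q^2)$ on $[\vartheta-Q,\vartheta+Q]$, and $\varphi''\ge0$ everywhere. Integrating twice gives

$$\beta(\vartheta,u)\ge\tfrac18\min\{u^2/Q^2,\ |u|/Q\}.$$

Set $\beta_i=\beta(\theta_i,\Delta_i/r_i)$. Since $w\le1/(1+\theta_i^2)$, it follows that $\min\{z_i^2,z_i\}\le8\beta_i$.

Now apply (5) to $F(v)=r_i\,\varphi\big((v-v^\circ)_i/r_i\big)$, which is convex and $\pi/2$-Lipschitz. Its increment is $\varphi'(\theta_i)\Delta_i+r_i\beta_i$, and the conditional mean of $\Delta_i$ is $-\delta_i$. Hence

$$\mathbb E[r_i\beta_i]\le\pi\sqrt n\,\varepsilon_0+\tfrac\pi2\,\mathbb E|\delta_i|.$$

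Summing over $i$ and using (7),

$$\sum_i\mathbb E[r_i\beta_i]\le2\pi n^{3/2}\varepsilon_0.\tag{9}$$

By (8) and (9), each averaged plan has price at most

$$\big(8n^2+32\pi(n+1)^2n^{3/2}\big)\varepsilon_0\le420\,n^{7/2}\varepsilon_0.$$

Thus (4) is feasible for $\bar x$ with $D=420n^{7/2}D_0$. Letting $D_0$ decrease to $U(\sigma)$ proves both lower bounds. □

**Remark VI.5.** The integrands in (7) and (9) are nonnegative, so conditioning on an event of probability $\kappa$ multiplies those bounds by at most $1/\kappa$. Suppose an admissible policy, in any game, uses a distribution $x$ in an expected number $\kappa\,\mathbb E_0T$ of benign slots. Running Steps 3 to 5 with the conditioned law gives $U(\sigma)\ge\kappa D_x(\gamma)/(420n^{7/2})$. Hence switching adaptively among $M$ trapping distributions gains at most a factor $O(Mn^5)$ over the best of them.

**Corollary VI.6.** *For rational game data, $x$ and $\gamma$, the value $U_x(\gamma)$ can be approximated within a factor $O(n^5)$ in time polynomial in their binary length.*

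*Proof:* If $g_x=0$, the value is zero. Otherwise scale so that $\max_ag_x(a)=1$. Every feasible point of (4) then has $D\ge1$. The point

$$D=20n\gamma,\qquad m=10n\gamma\,\mathbf 1,\qquad H=I/4,\qquad\Delta_\eta(\omega)=-2\cdot\mathbf 1-H\eta$$

is feasible, and remains so when each variable changes by at most $1/(20n)$. The extra constraint $D\le21n\gamma$ makes the feasible set bounded. The ellipsoid method [22] therefore finds $D_x(\gamma)$ within additive error $1/2$ in polynomial time. Apply Theorem VI.2. □

## VII. Growth Laws and Examples

### A. General traps

**Theorem VII.1.** *Fix a finite game satisfying Assumption IV.1 and a budget $b$. Either $U^{\rm st}(\gamma,b)=0$ for all $\gamma$, or*

$$U^{\rm st}(\gamma,b)=\Theta(\gamma^\alpha)\quad\text{as }\gamma\to\infty$$

*for a rational $\alpha\in[0,1]$. For rational data, $\alpha$ is computable. Every rational $\alpha\in[0,1]$ occurs in some game.*

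*Proof:* Let $D(\gamma)=\inf\{D_x(\gamma):\langle c,x\rangle\le b\}$. By Theorem VI.2, $D(\gamma)$ and $U^{\rm st}(\gamma,b)$ agree up to constants. The function $D$ is nondecreasing and $O(\gamma)$, and it is semialgebraic by the Tarski–Seidenberg theorem. An eventually positive semialgebraic function is asymptotic to a positive multiple of a rational power [23]. This proves the first claim.

Quantifier elimination yields a nonzero polynomial that vanishes on the graph of $D$. Its Newton polygon gives finitely many candidates for $\alpha$. Each can be tested by deciding a first-order sentence over the reals.

For the last claim, a silent damaging self-loop gives $\alpha=1$. A damaging self-loop whose outcome is impossible in benign operation gives $\alpha=0$. It remains to realize $\alpha=M_1/(M_1+M_2)$ for positive integers $M_1,M_2$.

The defender has two free actions, *track* and *filter*. The benign outcome is always "quiet." From $s_0$ the attacker can start a run on either of two routes. A run can be paused but not abandoned. A completed run causes damage one and returns the attacker to $s_0$.

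- Route 1 has $M_1$ operations, which always succeed. Its last operation produces an alert exactly when all $M_1$ operations of the run were tracked. The hidden state stores the necessary tag bit.
- Route 2 has $M_2$ operations, all quiet. An operation performed while the defender filters fails and returns the attacker to $s_0$.

Let $\lambda$ be the probability of tracking. For the upper bound, raise the alarm at the first alert or at slot $\lceil\gamma\rceil$. The defender's actions in the slots where the attacker operates are independent draws. A new run on route 1, if carried to its end, is fully tracked with probability $\lambda^{M_1}$, and no run can follow such a run. A new run on route 2 succeeds with probability at most $\lambda^{M_2}$. Allowing for one run already in progress,

$$U\le1+\lambda^{-M_1}+2\gamma\lambda^{M_2}.$$

The choice $\lambda=\lambda_0:=\gamma^{-1/(M_1+M_2)}$ gives $O(\gamma^\alpha)$.

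For the lower bound, fix $\lambda$ and any alarm rule with $\gamma\le\mathbb E_0T<\infty$. Divide time into blocks of $M_2$ slots, and attempt route 2 once in each block. The observations have their benign law, and the alarm cuts short at most one block. Hence

$$U\ge\lambda^{M_2}\gamma/M_2-1.\tag{10}$$

Next divide benign time into blocks of $M_1$ slots. Start an epoch at time zero and after each fully tracked block, provided the alarm has not been raised. An attacker who repeats route 1 from the start of an epoch leaves the observations unchanged before the last slot of that epoch. It collects one unit for each block of the epoch completed by time $T$. Summing over epochs,

$$\mathbb E_0\lfloor T/M_1\rfloor\le U\,\big(1+\lambda^{M_1}\,\mathbb E_0\lceil T/M_1\rceil\big).$$

For $\gamma\ge2M_1$ this gives $U\ge\frac16\min\{\gamma/M_1,\lambda^{-M_1}\}$. Use this bound if $\lambda\le\lambda_0$, and (10) otherwise. Both give $\Omega(\gamma^\alpha)$. □

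### B. Passive traps: resources against damage

**Assumption VII.2.**

1) *The game is passive, with damage $g(a)$ not identically zero and transition law $p(s'|a)$.*
2) *One defender action, denoted $0$, is free and has a constant outcome. There are other actions, and each of them costs at least $1$.*
3) *No outcome is conclusive: $q(y|d)=0$ implies $P(y,\cdot|d,a)=0$.*
4) *The attacker can reach every state from every other with positive probability.*

Write $B$ for $B_x$, which no longer depends on $x$. For each $\omega=(d,y)$ with $q(y|d)>0$, let $N_\omega$ be the matrix with columns

$$N_\omega a=\frac{P(y,\cdot|d,a)}{q(y|d)}-p(\cdot|a).$$

Note that $N_\omega=0$ when $d=0$. Starting from $L_{-1}=\mathbb R^{\mathcal S}$, define for $j\ge0$

$$K_j=\{u\in\mathbb R_+^{\mathcal A_A}:N_\omega u\in L_{j-1}\text{ for all }\omega\},\qquad L_j=BK_j\cap(-BK_j).$$

By induction, the polyhedral cones $K_j$ and the subspaces $L_j$ decrease with $j$. Call $K_j$ *profitable* if it contains some $u$ with $Bu=0$ and $\langle g,u\rangle>0$. The *concealment depth* $k$ is the least $j$ for which $K_j$ is not profitable, with $k=\infty$ if there is none.

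If $B^\top v\le0$, every successor of a state minimizing $v$ also minimizes $v$, so $v$ is constant. By polarity, $BK_0=L_0=\mathbf 1^\perp$. Hence $K_0$ is profitable and $k\ge1$. The recursion is constant once two consecutive subspaces agree, and $\dim L_0=n-1$. So $L_n=L_{n-1}$ and $k\in\{1,\dots,n,\infty\}$.

The cone $K_1$ consists of the mixtures of operations whose effects on the next outcome cancel. Such a mixture still perturbs the defender's belief about the hidden state. It belongs to $K_2$ if mixtures in $K_1$ can undo those perturbations, and so on.

**Theorem VII.3.** *Under Assumptions IV.1 and VII.2, both $U^{\rm ad}(\gamma,b)$ and $U^{\rm st}(\gamma,b)$ are*

$$\Theta\Big(\min\Big\{\gamma,\ (\gamma/b)^{1-2^{-k}}\Big\}\Big),$$

*uniformly over $\gamma\ge1$ and $0<b\le1$. The constants depend only on the game, and $2^{-\infty}=0$.*

The proof is in the Appendix. For finite $k$, the theorem shows that damage $o(\gamma)$ is achievable exactly when $\gamma\,b^{2^k-1}\to\infty$.

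**Example VII.4 (Failure of the square-root law).** There are two states and one trap, whose benign outcome is a fair sign. Operation $a_1$ erases a record: it moves from state $0$ to state $1$ and forces the sign $-$. Operation $a_2$ exfiltrates: it returns to state $0$, forces the sign $+$, and causes damage one. In $K_1$ we have $u(a_1)=u(a_2)$, so $K_1$ is profitable and $L_1=\{0\}$. In $K_2$ both entries vanish. Thus $k=2$, and the damage has order $\min\{\gamma,(\gamma/b)^{3/4}\}$.

**Example VII.5 (Depth $n$ with $n$ states).** Take states $0,\dots,n-1$ and traps $1,\dots,n$, each returning a fair sign in benign operation. The attacker has the following operations, each of which leaves all other traps benign.

- For $1\le j<n$, operation $a_j$ moves from $j-1$ to $j$ and forces $+$ at trap $j$.
- Operation $a_n$ stays at $n-1$ and forces $+$ at trap $n$. It is the only damaging operation.
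- For $2\le j\le n$, operation $a_j'$ stays at $j-2$ and forces $-$ at trap $j$.
- The attacker may retreat silently to any lower state.

Suppose $L_i$ consists of the zero-sum vectors supported on $\{i,\dots,n-1\}$, as it does for $i=0$. Then $K_{i+1}$ requires $u(a_j)=u(a_j')$ for $j\ge i+2$, and excludes $a_j$ and $a_j'$ for $j\le i+1$. No remaining operation increases $\min\{s,i+1\}$, and the states from $i+1$ upward still communicate. So $L_{i+1}$ has the same form. It follows that $K_{i+1}$ is profitable exactly when $n\ge i+2$, and $k=n$.

## VIII. Conclusions

We studied quickest detection of a hidden attacker that can wait silently and safely, against memoryless benign observations. Under stationary trapping, one SDP gives the optimal worst-case damage and a detector within a factor $O(n^5)$, at every false-alarm level. The resulting Stackelberg exponents are exactly the rationals in $[0,1]$. For passive traps satisfying Assumption VII.2, a single index determines the trade-off between resources and damage, even against fully adaptive policies.

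Several questions remain. We have not optimized the factor $n^5$, and we do not give a polynomial-time method for choosing the best stationary policy. For traps that alter the attacker's state, unrestricted adaptive trapping is covered only through Remark VI.5. Benign traffic with memory and attackers that cannot see past observations also remain open.

## Appendix

*Proof of Lemma VI.3:* Give each history $\xi$ of length $t-1$ the probability

$$\mathbb P_0(\xi\text{ is observed and }T\ge t)/\mathbb E_0T.$$

These numbers sum to one. Draw $\xi$ accordingly, and let $x$ be the distribution that $\sigma$ uses after $\xi$. Admissibility gives $\mathbb E\langle c,x\rangle\le b$.

Let $\zeta$ be independent and uniform on $[0,\varepsilon_0]^{\mathcal S}$, and put $v=V(\xi,\cdot)+\zeta$. Let $v'(\omega)$ be $V(\xi\omega,\cdot)$ multiplied by the probability that $\sigma$ continues after $\xi\omega$, with $v'(\omega)=0$ if $\xi\omega$ is not live. Put $\Delta(\omega)=v'(\omega)-v$.

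The attacker may play $a$ and then continue almost optimally. Therefore

$$V(\xi,o(a))\ge g_x(a)+\sum_{d,y}x_d\big\langle P(y,\cdot|d,a),v'(d,y)\big\rangle.$$

Since $\zeta\ge0$, this gives (3). Properties 1) and 2) follow.

Let $V_t$ be the vector $V(\cdot)$ at the history of length $t$ when $t<T$, and let $V_T=0$. Given that slot $t$ is played after $\xi$ and yields $\omega$, the mean of $V_t$ over the alarm decision is $v'(\omega)$. By Jensen's inequality and telescoping,

$$\mathbb E\big[F(v'(\omega))-F(V(\xi,\cdot))\big]\le\frac{\mathbb E_0\sum_{t\le T}\big(F(V_t)-F(V_{t-1})\big)}{\mathbb E_0T}=\frac{F(0)-F(V_0)}{\mathbb E_0T}\le\sqrt n\,L\varepsilon_0.$$

The sum is integrable because its terms are bounded and $\mathbb E_0T<\infty$. Replacing $V(\xi,\cdot)$ by $v$ changes $F$ by at most $\sqrt nL\varepsilon_0$, which proves (5). □

*Proof of Lemma VI.4:* Over invertible matrices $G$ and vectors $z$, minimize the continuous function

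$$\Lambda(G,z)=-\log|\det G|+\tfrac{n+1}2\,\mathbb E\log\big(1+|Gv-z|^2\big).$$

We first note that $\mathbb E\log|\langle p,v\rangle+p_0|$ is bounded below, uniformly over unit vectors $(p,p_0)\in\mathbb R^{n+1}$. If $|p|$ is small, the argument of the logarithm is bounded away from zero because $v$ is bounded. Otherwise $\langle p,v\rangle$ has a uniformly bounded density.

Let $M$ be the operator norm of the matrix $[G,-z]$. Then $|Gv-z|\ge M|\langle p,v\rangle+p_0|$ for a top singular vector $(p,p_0)$, and $|\det G|\le M^n$. Hence $\Lambda\ge\log M-C$ for a constant $C$. Also $\Lambda\ge-\log|\det G|$. The sublevel sets are therefore compact, and a minimizer exists.

Multiplying $G$ and $z$ on the left by an orthogonal matrix preserves $\Lambda$, so we may take $G$ symmetric and positive definite. Put $v^\circ=G^{-1}z$. Stationarity under translations of $\theta$ gives $\mathbb E[w\theta]=0$. Stationarity under linear maps of $\theta$ gives $(n+1)\mathbb E[w\theta\theta^\top]=I$. Taking traces and using $w|\theta|^2=1-w$ gives $\mathbb Ew=1/(n+1)$. □

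*Proof of Theorem VII.3:* Let $R=\min\{\gamma,(\gamma/b)^{1-2^{-k}}\}$. We write $\lesssim$ for inequality up to a constant that depends only on the game. By Theorem VI.2, it suffices to show that $\inf\{D_x(\gamma):\langle c,x\rangle\le b\}$ has order $R$.

*Lower bound.* Take a feasible point of (4) with $\langle c,x\rangle\le b$, and put $\varepsilon=D/\gamma>0$. The probability that $d\ne0$ is at most $b$. Define the widths

$$r_j=\max\{|Hz|:z\in L_j,\ |z|\le1\}.$$

The box constraint in (4) gives $r_{-1}\lesssim\varepsilon\gamma$.

Let $(v,\Delta)$ be one of the $2n$ plans, and let $u\in K_j$ with $|u|\lesssim1$. Summing (3) with weights $u$ and using $\|\delta\|_1\le\varepsilon$ gives

$$\langle g,u\rangle+\langle v,Bu\rangle\le\|u\|_1\,\varepsilon-\sum_\omega q_x(\omega)\langle\Delta(\omega),N_\omega u\rangle.$$

The vectors $N_\omega u$ lie in $L_{j-1}$, have norm at most a constant $C$, and vanish when $d=0$. For $\lambda\in(0,1]$, insert $p=-\lambda N_\omega u/C$ in (1). This bounds the last term by $C(\varepsilon/\lambda+\lambda br_{j-1})$. Optimizing over $\lambda$,

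$$\langle g,u\rangle+\langle v,Bu\rangle\lesssim\varepsilon+\sqrt{b\varepsilon r_{j-1}}.\tag{11}$$

Every unit vector $z\in L_j$ equals $Bu$ for some $u\in K_j$ with $|u|\lesssim1$. To see this, fix preimages of an orthonormal basis of $L_j$ and of its negatives, and take nonnegative combinations. Apply (11) to $z$ and $-z$, and to $v=m\pm He_s$. Since $g\ge0$, this bounds every $|\langle He_s,z\rangle|$, and so

$$r_j\lesssim\varepsilon+\sqrt{b\varepsilon r_{j-1}}\qquad(0\le j\le n).\tag{12}$$

If $K_j$ is profitable, (11) also gives

$$1\lesssim\varepsilon+\sqrt{b\varepsilon r_{j-1}}.\tag{13}$$

Suppose $k=\infty$. Since $r_n=r_{n-1}$, (12) gives $r_{n-1}\lesssim\varepsilon$. Then (13) gives $\varepsilon\gtrsim1$, so $D\gtrsim\gamma=R$.

Suppose $k<\infty$. We may assume that $\varepsilon$ is below a small constant, since otherwise $D\gtrsim\gamma\ge R$. By (13) and (12), consecutive terms $X,Y$ of the list $1,r_{k-2},\dots,r_{-1}$ satisfy $X\lesssim\varepsilon+\sqrt{b\varepsilon Y}$. If $X\gtrsim1$, the term $\varepsilon$ can be absorbed, and $Y\gtrsim X^2/(b\varepsilon)\gtrsim1$. After $k$ steps,

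$$\varepsilon\gamma\gtrsim r_{-1}\gtrsim(b\varepsilon)^{1-2^k}.$$

Hence $(b\varepsilon)^{2^k}\gtrsim b/\gamma$, which is $D\gtrsim(\gamma/b)^{1-2^{-k}}\ge R$.

*Upper bound.* If $R=\gamma$, raise the alarm at slot $\lceil\gamma\rceil$. Otherwise $k$ is finite, and $\varepsilon=R/\gamma<1$ satisfies $(b\varepsilon)^{2^k}=b/\gamma$. We construct a feasible point of (4).

Suppose a vector $\phi\in\mathbb R^{\mathcal A_A}$ satisfies $\langle\phi,u\rangle\le0$ on $K_j$. Farkas' lemma gives $\mu_\omega\in L_{j-1}^\perp$ with $\phi+\sum_\omega N_\omega^\top\mu_\omega\le0$. For $d\ne0$ and $q(y|d)>0$, put

$$f(d,y)=\frac{\mu_{d,y}}{q(y|d)}-\sum_{y'}\mu_{d,y'},$$

and let $f=0$ elsewhere. Then $f$ takes values in $L_{j-1}^\perp$, and for all $d$ and $a$,

$$\sum_yq(y|d)f(d,y)=0,\qquad\phi(a)+\sum_{d',y}\big\langle P(y,\cdot|d',a),f(d',y)\big\rangle\le0.\tag{14}$$

The polar cone of $BK_j$ spans $L_j^\perp$. We can therefore choose vectors $v^i$ with levels $\ell_i\in\{0,\dots,k-1\}$ such that $v^i$ lies in the polar of $BK_{\ell_i}$, and the vectors of level at most $j$ form a basis of $L_j^\perp$. Let $f^i$ satisfy (14) for $\phi=B^\top v^i$ and $j=\ell_i$. At level zero, $f^i=0$.

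Since $K_k$ is not profitable, linear programming duality gives $v^*$ with $\langle g+B^\top v^*,u\rangle\le0$ on $K_k$. Let $f^*$ satisfy (14) for $\phi=g+B^\top v^*$ and $j=k$.

Define the scales $R_j=(b\varepsilon)^{1-2^{k-j}}$. They satisfy

$$R=R_0\ge R_1\ge\dots\ge R_k=1,\qquad R_j^2=b\varepsilon R_{j-1},\qquad R_1/b\le R.$$

Let $\Pi_j$ be the orthogonal projection onto $L_{j-1}\cap L_j^\perp$. Take $x_d=b/\sum_{d'}c(d')$ for $d\ne0$, with the remaining probability on action $0$, so that $\langle c,x\rangle=b$. Set

$$H=\kappa\sum_{j=0}^{k-1}R_j\Pi_j,\qquad m=v^*+\sum_iR_{\ell_i}v^i+CR\,\mathbf 1.$$

Each $\Pi_j\eta$ is a bounded combination of basis vectors of level at most $j$. So for a small enough constant $\kappa>0$,

$$m+H\eta=v^*+\sum_i\theta_iv^i+CR\,\mathbf 1\qquad\text{with }0\le\theta_i\le2R_{\ell_i}.$$

Put $\Delta_\eta(d,y)=\big(f^*(d,y)+\sum_i\theta_if^i(d,y)\big)/x_d$ for $d\ne0$, and $\Delta_\eta=0$ for $d=0$. By (14), this defines a plan with zero drift. Since $|\Delta_\eta|\lesssim R_1/b\le R$, a large constant $C$ places all the vectors of (4) in $[0,2CR]^{\mathcal S}$.

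Finally, $\Delta_\eta(\omega)$ is a sum over $j=1,\dots,k$ of vectors of norm $\lesssim R_j/b$ lying in $L_{j-1}^\perp$. This subspace is invariant under $H$, and $H\succeq\kappa R_{j-1}I$ on it. Using $\psi_H(z)\le\frac12z^\top H^+z$ on the range of $H$, the price is

$$\lesssim b\sum_{j=1}^k\frac{(R_j/b)^2}{R_{j-1}}=k\varepsilon.$$

Thus (4) is feasible with $D\lesssim\varepsilon\gamma=R$. □
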